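# The Implicit Bias of Early-Learning Regularization in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-learning regularization (ELR) is a widely used method for training neural networks on noisy labels. Its targets are running averages of the network's own predictions, so it is not gradient descent on a fixed loss. We determine its long-time behavior, in continuous time, for homogeneous networks such as bias-free ReLU networks of any depth and width. Our main tool is a monotonicity formula, valid for any data, any number of classes and any initialization, which identifies an explicit margin loss behind the method. For two classes and linearly independent inputs, we prove that confident early predictions are kept forever when the regularization strength $\lambda$ exceeds $2$, and that this threshold is sharp. The rescaled weights then approach KKT points of a new margin problem. Examples whose label is accepted have margin at least $1$, and examples whose label is overruled have margin exactly $(\lambda-2)/(\lambda-1)$. The wrong labels therefore disappear from the predictions but remain stored in the logits. On tightly clustered data, ELR with a learning-rate warm-up recovers every true label from initialization, at any noise level below $1/2$.

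## 1 Introduction

Neural networks trained on noisy labels tend to learn the true classes first and to memorize the wrong labels later [2]. Liu, Niles-Weed, Razavian and Fernandez-Granda [1] proposed ELR to prevent the second stage. The method adds $\lambda\log(1-\langle p_i,q_i\rangle)$ to the cross entropy of each example. Here $p_i$ is the predicted probability vector, and the target $q_i$ is a running average of past predictions, a device known as temporal ensembling [3].

The evidence in [1] that ELR prevents memorization is experimental. The theorem there concerns a linear model trained without the regularizer, and the authors leave open both the dynamics of ELR and the passage to nonlinear models. We address the two questions together. Our contributions are as follows.

- In Section 3 we describe what ELR converges to in a deep network, and when it keeps the outcome of early learning for all time. The weights grow without bound, so the results are not confined to a kernel regime.
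- In Section 4 we prove the monotonicity formula on which these results rest. It also explains the role of temporal ensembling, which imposes a speed limit on the growth of confidence.

## 2 Related Work

*Early learning* has been analyzed for linear classifiers [1, 6] and for wide networks [4, 7]. These results concern an initial period of training. Yi et al. [6] apply ELR to domain adaptation, but their theorem on training dynamics again concerns the unregularized loss.

*Guarantees without early stopping* are known for other algorithms. The closest is due to Dong et al. [5], who show that self-distillation recovers the true labels of clustered data. They use a wide two-layer network in the kernel regime, the square loss, and a schedule that removes the given labels from the loss. In ELR the wrong labels keep their full weight forever. Other work treats sparse over-parameterization [8], and self-distillation or retraining of linear models [9, 10]. We are not aware of an earlier analysis of the long-time dynamics of ELR in a neural network.

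The *implicit bias* of cross entropy is toward large margins [11, 12, 13]. Lyu and Li [12] prove that, once the loss of a homogeneous network is small, all limit directions are KKT points of the max-margin problem. We adopt their network model and their form of conclusion. Their smoothed margin is not available here, because the ELR objective changes with time and is unbounded below. Our formula is modeled instead on the use of self-similar variables for parabolic equations [14, 15]. For the initial phase on clustered data we use the data model of [4] and the lazy scaling of [16].

Ghosh and Thiery [17] observe that, for small steps, an averaged teacher has the same equilibria as an unaveraged one. The trajectories studied here escape to infinity, and the averaging shapes their limit. Small margins have been used empirically to detect wrong labels [18]. We prove an exact form of this effect for ELR.

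## 3 The long-time behavior of early-learning regularization

We have $n$ examples $(x_i,y_i)$ with labels in $\{1,\dots,C\}$. The logits $f_i(\theta)=f(\theta;x_i)\in\mathbb R^C$ are locally Lipschitz and semialgebraic in $\theta$. They are homogeneous of degree $L\ge1$, meaning $f_i(\alpha\theta)=\alpha^Lf_i(\theta)$ for $\alpha>0$. A bias-free ReLU network with $L$ layers has these properties. Let $p_i$ be the softmax of $f_i$, and for $\lambda>0$ set
$$\mathrm{CE}_i=-\log p_{i,y_i},\qquad \ell_i=\mathrm{CE}_i+\lambda\log(1-\langle p_i,q_i\rangle).$$

We study the continuous-time form of Algorithm 1 in [1]:
$$\dot\theta=-\frac1n\sum_{i=1}^nJ_i^\top\nabla_f\ell_i,\qquad \dot q_i=p_i-q_i. \tag{1}$$
Here $J_i$ belongs to the Clarke Jacobian $\partial f_i(\theta)$, and our results hold for every absolutely continuous solution. Other constant learning and averaging rates reduce to (1) by rescaling time and $\theta$, which multiplies $f$ by a constant. Initial targets have entries in $[0,1)$ with sum at most one. This includes the choice $q_i(0)=0$ of [1].

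Three objects describe the limit. The first two are
$$r(a)=\frac{1-a}{2-a}\ \ (a\le1),\qquad r(a)=0\ \ (a\geq 1),\qquad \psi(a)=\int_0^a r .$$
The third, defined for $\lambda>2$, is the solution of $\lambda r(\rho)=1$:
$$\rho=\frac{\lambda-2}{\lambda-1}.$$
Let $m(f)$ be the gap between the two largest entries of $f\in\mathbb R^C$. The *implicit loss* of ELR is
$$F_y(f)=\max_kf_k-f_y+\lambda\big(\psi(1)-\psi(m(f))\big). \tag{2}$$
It is a perceptron loss on the given label plus a bounded penalty on small margins. For two classes it vanishes when the margin of the given label is at least $1$. When $\lambda>2$ it has a second local minimum, where this margin equals $-\rho$.

Several results use the following form of overparameterization.

**Assumption (I).** The inputs are linearly independent, and $X=[x_1,\dots,x_n]$ has condition number $\kappa$. The network has the form $f(\theta;x)=h(Ux,\theta')$, where $\theta=(U,\theta')$ and $h$ is positively homogeneous of degree one in its first argument.

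The inputs may be the outputs of a frozen feature map. Nothing is assumed about the width.

**Theorem 1 (Informal).** *Let $L>1$. The first statement holds for any data and any $C$. The next three assume $C=2$ and (I).*

- ***ELR has an implicit loss.*** *Outside a sparse set of times, the empirical risk (2) of $\theta(t)/t^{1/L}$ converges, and limit points without tied predictions are stationary for this risk.*
- ***There are three outcomes.*** *From any initialization, each label is either fitted with margin at least $(1-o(1))t$, or overruled with margin $(\rho+o(1))t$, or undecided, with target confidence $o(t)$. No label is overruled if $\lambda\le2$.*
- ***The limit is described by a margin problem.*** *If no label is undecided, then $\theta(t)/t^{1/L}$ is bounded and each limit point is a KKT point of*
$$\min\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad u_i(\theta)\ge1\ \ (i\text{ fitted}),\qquad u_i(\theta)=\rho\ \ (i\text{ overruled}), \tag{3}$$
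*where $u_i$ is the margin of the class eventually predicted.*
- ***Early learning is permanent.*** *For every $\lambda>2$, sufficiently confident predictions never change again, whatever the labels are. For $\lambda\ge6$, if only most predictions are confident, the fraction that differ at any later time obeys a bound independent of time, sample size and width.*
- ***True labels are recovered from initialization.*** *For $C=2$, $L\ge2$ and $\lambda>2$, ELR with a learning-rate warm-up predicts all true labels of tightly clustered data from some time on.*

The formal statements are Theorems 4, 5 and 7–10 in Appendix A. Proposition 6 shows that for $\lambda<2$ a nondegenerate network memorizes every label.

The mechanism is as follows. A running average cannot gain confidence, measured on the logit scale, at a speed above $1$. When it moves at speed $a$, the regularizer pushes the margin outward with force $\lambda r(a)$. A contradicted label pulls back with force $1$. The forces balance at $a=\rho$, which is a positive speed exactly when $\lambda r(0)=\lambda/2>1$.

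It follows that ELR does not forget the noisy labels. When no label is undecided, all of them can be read off the trained network: $y_i$ is the predicted class if the margin exceeds $(1+\rho)t/2$, and is the other class otherwise.

## 4 A monotonicity formula

### 4.1 The speed limit

We drop the index $i$ when discussing one example, and an overline denotes an average over examples. Set
$$A=1-\|p\|^2,\qquad B=1-\langle p,q\rangle,\qquad D=1-\|q\|^2 .$$
The *confidence* of the target, its *speed* and its *lag* are
$$V=-\log D,\qquad a=\dot V,\qquad \xi=\log(2B/D).$$
Let $j$ index a largest entry of $q$, and let $s=1-q_j$. The gradient in Lemma 2 of [1] can be written
$$\nabla_f\ell=p-e_y+\lambda(\pi-p),\qquad \pi_k=p_k(1-q_k)/B,$$
where $\pi$ is a probability vector. We call $\nu=-\langle\nabla_f\ell,f\rangle$ the *radial force*, and put $c_0=(1+\lambda)(2+\log C)$. The next lemma is proved in Appendix B.

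**Lemma 2.** *Along (1), for almost every $t$:*

*(a) $\xi\ge0$, $\ a=2-e^\xi\le1$, and $A/B=2r(a)-\|p-q\|^2/B$.*

*(b) $\frac{d}{dt}\overline{(\mathrm{CE}+\lambda\xi)}=-\|\dot\theta\|^2+\lambda\,\overline{\big(a\,r(a)-\|p-q\|^2/B\big)}$.*

*(c) $\max\{s,2s(1-s)\}\le D\le2s$, $\ \max\{s,\frac{1-p_j}2\}\le B\le s+1-p_j$, and $|1-\pi_j-r(a)|\le2s$.*

*(d) $\langle\theta,\dot\theta\rangle=L\bar\nu$, and $|\nu-\lambda r(a)V+\mathrm{CE}+\lambda\xi|\le c_0$.*

### 4.2 The formula

Let $T=t+\text{const}>0$, with an arbitrary constant, and define
$$\tau=\log T,\qquad W=V/T,\qquad N=\|\theta\|/T,$$
$$H=\frac{\overline{(\mathrm{CE}+\lambda\xi)}+c_0}{T}+\lambda\,\overline{\big(\psi(1)-\psi(W)\big)}+\frac{N^2}{2L}.$$
Every term of $H$ is nonnegative. Since $r$ is nonincreasing, so is the friction $Q(a,W)=(r(W)-r(a))(a-W)$.

**Theorem 3 (Monotonicity).** *For any data, any $C$, any $L\ge1$ and any initialization, $dH/d\tau\le-\mathcal D$ almost everywhere, where*
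$$\mathcal D=\Big\|\dot\theta-\frac{\theta}{LT}\Big\|^2+\frac{L-1}{L^2}N^2+\lambda\,\overline{\big(Q(a,W)+\|p-q\|^2/B\big)}.$$

*Proof.* Write $\Phi=\overline{(\mathrm{CE}+\lambda\xi)}$. Since $dW/d\tau=a-W$,
$$\frac{dH}{d\tau}=\dot\Phi-\frac{\Phi+c_0}T-\lambda\,\overline{r(W)(a-W)}+\frac{\langle\theta,\dot\theta\rangle}{LT}-\frac{N^2}L .$$
Lemma 2(d) gives
$$-\frac{\Phi+c_0}T\le\frac{\langle\theta,\dot\theta\rangle}{LT}-\lambda\,\overline{r(a)W}.$$
Insert this bound and Lemma 2(b). The terms containing $r$ add up to $-\lambda\overline{Q(a,W)}$. The terms containing $\theta$ are $-\|\dot\theta\|^2+2\langle\theta,\dot\theta\rangle/(LT)-N^2/L$, and completing the square finishes the proof. ∎

In particular $\|\theta\|=O(T)$. Together with $\dot V\le1$, this shows that solutions extend to all times.

## 5 Discussion and Future Work

ELR acts asymptotically like a method with a two-well margin loss. Early learning chooses a well for each example, and the monotonicity formula keeps the example there. For the value $\lambda=3$ used on CIFAR-10 with symmetric noise in [1], the two-class theory gives $\rho=1/2$.

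The analysis has limits. It concerns continuous time, without weight decay or normalization layers, and its guarantees are about the training inputs. Undecided examples cannot be excluded in general, since a ReLU network may be inactive on an input. The cluster radius in Theorem 10 is not explicit. The main open problem is the multiclass analogue of (3), for which Assumption (I) controls only one direction in each logit vector.

## References

[1] S. Liu, J. Niles-Weed, N. Razavian, C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. NeurIPS, 2020.

[2] D. Arpit et al. A closer look at memorization in deep networks. ICML, 2017.

[3] S. Laine, T. Aila. Temporal ensembling for semi-supervised learning. ICLR, 2017.

[4] M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. arXiv:1903.11680.

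[5] B. Dong, J. Hou, Y. Lu, Z. Zhang. Distillation ≈ early stopping? arXiv:1910.01255.

[6] L. Yi et al. When source-free domain adaptation meets learning with noisy labels. ICLR, 2023.

[7] C. Liu, A. Abedsoltan, M. Belkin. On emergence of clean-priority learning in early stopped neural networks. arXiv:2306.02533.

[8] S. Liu, Z. Zhu, Q. Qu, C. You. Robust training under label noise by over-parameterization. arXiv:2202.14026.

[9] R. Das, S. Sanghavi. Understanding self-distillation in the presence of label noise. arXiv:2301.13304.

[10] A. Javanmard, R. Das, A. Epasto, V. Mirrokni. Self-boost via optimal retraining. arXiv:2505.15195.

[11] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[12] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[13] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

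[14] Y. Giga, R. V. Kohn. Asymptotically self-similar blow-up of semilinear heat equations. Comm. Pure Appl. Math., 1985.

[15] G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. J. Differential Geom., 1990.

[16] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[17] A. Ghosh, A. H. Thiery. On data-augmentation and consistency-based semi-supervised learning. arXiv:2101.06967.

[18] G. Pleiss, T. Zhang, E. Elenberg, K. Q. Weinberger. Identifying mislabeled data using the area under the margin ranking. NeurIPS, 2020.

[19] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.

## A Theoretical analysis of ELR in homogeneous networks

Sections A.2–A.6 state and prove the five parts of Theorem 1 in order. Auxiliary lemmas are collected in Section A.7.

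### A.1 Notation and setup

We use the chain rule of [19]: if $f$ is locally Lipschitz and semialgebraic and $\theta(t)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}f(\theta)=J\dot\theta$ for all $J\in\partial f(\theta)$. Clarke Jacobians are locally bounded and have closed graph. Homogeneity gives $J\theta=Lf(\theta)$ and $\partial f(\alpha\theta)=\alpha^{L-1}\partial f(\theta)$.

The positive constants $c$ and $K$ may change from line to line, and $K_L$ depends only on $L$. We assume $L>1$ throughout. Since $\mathcal D\ge\|\dot\theta\|^2-2N\|\dot\theta\|/L+N^2/L$, Theorem 3 gives
$$\|\dot\theta\|^2+N^2\le K_L\mathcal D,\qquad \int_{t\ge t_0}\mathcal D\,d\tau\le H(t_0). \tag{4}$$
For $a\le1$, $W\in[0,1]$ and $x=|a-W|$,
$$Q(a,W)=\frac{x^2}{(2-a)(2-W)}\ge\frac{x^2}{2(2+x)},\qquad\text{so}\qquad x\le K(\sqrt Q+Q). \tag{5}$$
Set $z=-\log(1-p_j)$. Since $2B=e^{\xi-V}$, Lemma 2(c) gives
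$$z\ge V-\xi,\qquad s\le e^{-V}. \tag{6}$$
In particular, the top class $j$ of a target cannot change while $V>\log2$.

In Sections A.2–A.4 we choose $T$ so that all $W_i(0)\le1$. Then $W_i\in[0,1]$ at all times. We write $\varphi=\theta/T^{1/L}$. Lemma 12 provides a set of *regular times*, whose complement has finite $d\tau$-measure, along which $\mathcal D\to0$.

**Two classes.** Let $j'$ be the class other than $j$, and put
$$u=f_j-f_{j'},\qquad w=\mathbb 1\{y\ne j\},\qquad g=-\partial\ell/\partial u=\lambda(1-\pi_j)-w-(\lambda-1)(1-p_j).$$
Then $\nu=gu$, and $\dot\theta=\overline{g\,\zeta}$ with $\zeta_i\in\partial u_i(\theta)$. Let $b=1$ if $w=0$ and $b=\rho$ if $w=1$, so that $\lambda r(b)=w$. The second case is used only for $\lambda>2$. Define
$$\Psi=\mathrm{CE}+\lambda\xi-wV,\qquad G=\lambda r(a)-w .$$
If $w=1$ then $\mathrm{CE}=z$. Hence for $\lambda>2$, (6) and $\xi\ge0$ give
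$$\Psi\ge(V-z)_+,\qquad\text{and}\qquad\Psi\ge|z-V|\ \text{ if }w=1. \tag{7}$$
We have $G\cdot(a-b)=-\lambda Q(a,b)$. While the top classes are fixed, Lemma 2 therefore gives
$$\tfrac d{dt}\overline\Psi\le-\|\dot\theta\|^2+\overline{Gb}-\lambda\overline{Q(a,b)},\qquad|\nu-GV+\Psi|\le c_0 . \tag{8}$$
Finally, let $E_w(W)=wW+\lambda(\psi(1)-\psi(W))$. This function is convex, strictly decreasing on $[0,b]$, and minimal at $b$. The *excess* is
$$\mathcal E=H-\overline{E_w(b)}=\frac{\overline\Psi+c_0}T+\overline{\big(E_w(W)-E_w(b)\big)}+\frac{N^2}{2L}. \tag{9}$$

### A.2 ELR has an implicit loss

Let $\mathcal R(\varphi)=\frac1n\sum_iF_{y_i}(f_i(\varphi))$.

**Theorem 4.** *For any data, any $C$ and any initialization, $\mathcal R(\varphi(t))\le H(t)$ for all $t$, and $\mathcal R(\varphi(t))\to\lim H$ along regular times. Suppose that $\varphi\to\varphi^*$ along a sequence of regular times tending to infinity, and that $m(f_i(\varphi^*))>0$ for all $i$. Then*
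$$0\in\sum_i\partial f_i(\varphi^*)^\top\partial F_{y_i}(f_i(\varphi^*)).$$

*Proof.* Write $m=m(f_i(\theta))$. From $1-\max_kp_k\le A\le2(1-\max_kp_k)$ we get $e^{-m}/C\le A\le2Ce^{-m}$. Since $A\le2B$, it follows that $m\ge V-\xi-\log C$. On $[0,\infty)$ the function $\psi$ is nondecreasing and $\frac12$-Lipschitz, so
$$\psi(m/T)\ge\psi(W)-\frac{\xi+\log C}{2T}.$$
Also $0\le\mathrm{CE}-(\max_kf_k-f_y)\le\log C$. These bounds give $\mathcal R\le H$.

Take a sequence of regular times along which $W\to W^*$. If $W^*<1$, Lemma 12 gives $m=V+O(1)$. If $W^*=1$, then $\liminf m/T\ge1$. In both cases $\psi(m/T)-\psi(W)\to0$. Since $\xi=O(1)$ and $N\to0$, we obtain $H-\mathcal R\to0$.

For the last claim let $m^*=m(f_i(\varphi^*))$. The previous paragraph gives $W\to\min\{m^*,1\}$, so $r(a)\to r(m^*)$. Both $p$ and $q$ tend to $e_j$, where $j$ is the top class of $f_i(\varphi^*)$. By Lemma 2(c), $\pi$ has mass $r(m^*)+o(1)$ outside $j$. This mass is distributed proportionally to $p_k(1-q_k)$, so it concentrates on the runner-up classes. Along a subsequence,
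$$\nabla_f\ell\to e_j-e_y-\lambda r(m^*)(e_j-\varpi)$$
for a probability vector $\varpi$ on those classes. This limit lies in $\partial F_y(f_i(\varphi^*))$. Divide the first equation of (1) by $T^{(L-1)/L}$ and use $\dot\theta\to0$. ∎

### A.3 Three outcomes

**Theorem 5.** *Assume (I), and that $C=2$ or $\lambda\le2$. From any initialization, each example is of exactly one of the following types.*

- ***Fitted:*** *$V_i/t\to1$, the network eventually predicts $y_i$, and $\liminf m(f_i)/t\ge1$.*
- ***Overruled*** *(only if $\lambda>2$): $V_i/t\to\rho$, the network eventually predicts the other class, and $m(f_i)/t\to\rho$.*
- ***Undecided:*** *$V_i=o(t)$ and $\mathrm{CE}_i=o(t)$.*

*Proof.* Along regular times, Lemma 11 gives $|\nu_i|/T\le n\kappa N\|\dot\theta\|\to0$. By Lemmas 2(d) and 12, along these times
$$\mathrm{CE}/T-\lambda r(W)W\to0 . \tag{10}$$

Let $W^*\in(0,1)$ be a limit point of $W$. By Lemma 12 it is also a limit along regular times, and we may assume $j$ is constant along them. There $1-p_j\ge A/2\ge cD$, so (6) gives $z=V+O(1)$. If $y=j$, then $\mathrm{CE}\to0$, which contradicts (10). Thus $y\ne j$ and $\mathrm{CE}\ge z$, with equality if $C=2$.

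By (10), $\lambda r(W^*)\ge1$, with equality if $C=2$. This is impossible for $\lambda\le2$, and forces $W^*=\rho$ otherwise. The limit points of $W$ form an interval, so $W$ converges to $0$, $\rho$ or $1$.

If the limit is positive, $j$ is eventually constant. We have shown that $j\neq y$ when the limit is $\rho$. When the limit is $1$, (6) and (10) give $j=y$.

It remains to control the network at all large times. Put $k_i=(\mathrm{CE}_i+\lambda\xi_i)/T$. Since $H$ and all $W_i$ converge and $N\to0$, the average $\bar k$ converges. By (10), its limit is $\rho$ times the fraction of examples with $W_i\to\rho$, or zero if $\lambda\le 2$. For those examples (7) gives $k_i\ge W_i+|z_i-V_i|/T$, and for the others $k_i\ge0$.

Hence $z_i/T\to\rho$ for the former and $k_i\to0$ for the latter. When $W_i\to1$, (6) now gives $\liminf z_i/T\ge1$. Finally, $m(f_i)=z_i+O(1)$ whenever $z_i\to\infty$. ∎

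Under (I), the first-layer block of a subgradient of the logit difference at $x_i$ has the form $\delta_ix_i^\top$, where $\delta_i$ is the backpropagated vector.

**Proposition 6.** *Assume (I), $C=2$ and $\lambda<2$. Every example with $\liminf_{t\to\infty}\|\delta_i\|>0$ is fitted. In particular, a two-layer leaky ReLU network with output weights $\theta'$ memorizes all labels from every initialization with $\|\theta'\|>\|U\|_F$.*

*Proof.* Otherwise the example is undecided. Along regular times we then have $r(a)\to\frac12$ and $p-q\to0$. It follows that $\pi\to(\frac12,\frac12)$. Indeed, on subsequences with $V\to\infty$ this is Lemma 2(c). On subsequences with $V$ bounded, $B$ is bounded below, and we use $p_1(1-p_1)=p_2(1-p_2)$.

The force on the margin of the given label is therefore
$$1-p_y+\lambda(p_y-\pi_y)\ge\min\{\lambda/2,\,1-\lambda/2\}-o(1).$$
Since the inputs are independent, $\|\dot U\|$ is bounded below. This contradicts $\dot\theta\to0$.

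In the leaky ReLU network, Euler's identity for each layer shows that $\|\theta'\|^2-\|U\|_F^2$ is conserved. Moreover $\|\delta_i\|$ is at least $\|\theta'\|$ times the smaller slope of the activation. ∎

### A.4 The margin problem

**Theorem 7.** *Assume (I) and $C=2$, and suppose that no example is undecided. Then $\theta(t)/t^{1/L}$ is bounded as $t\to\infty$. Each limit point $\varphi^*$ is feasible for (3) and satisfies $\varphi^*=\sum_i\mu_i\zeta_i$, with $\mu_i\in\mathbb R$ and $\zeta_i\in\partial u_i(\varphi^*)$. For fitted examples, $\mu_i\ge0$ and $\mu_i(u_i(\varphi^*)-1)=0$.*

*Proof.* We work at large times and call a term *negligible* if it is $O(e^{-cT})$. By Theorem 5, $u\geq cT$ and $V\ge cT$, so $s$ and $1-p_j$ are negligible. All logits are polynomially bounded in $T$. By Lemma 2(c), $g-G$ is negligible. Lemma 11 and $\nu=gu$ give
$$\|g\|_\infty\le KN\|\dot\theta\|. \tag{11}$$

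*Step 1: an integrable error.* By (4) and (11), $\int|G|\,d\tau<\infty$. If $a\ge-1$, then $|a-b|\le K|G|$. If $a<-1$, then $|a-b|\le KQ(a,W)$ by (5). Thus $|a-b|$ is integrable in $\tau$. Since $d(W-b)/d\tau=(a-b)-(W-b)$, the bounded function
$$\eta=\max_i|W_i-b_i|+1/T$$
is integrable as well.

*Step 2: the lag.* Put $d=u-V$. From $B=sp_j+(1-q_{j'})(1-p_j)$ and Lemma 2(c), we get $\xi=\log(1+2e^{-d})$ up to a negligible term. Define
$$\chi(d)=wd+\lambda\log(1+2e^{-d})-\chi_w,$$
where the constant $\chi_w$ makes $\inf\chi=0$. Up to negligible terms, $\Psi-\chi_w=\chi(d)$ and $g=-\chi'(d)$. We claim that along the trajectory
$$\chi(d)+d\,\chi'(d)\le K|\chi'(d)|+KT\chi'(d)^2. \tag{12}$$
The first term on the right suffices if $w=0$ and $d\ge0$. It also suffices if $w=1$ and $d$ is within distance one of the minimizer of the strictly convex function $\chi$. In the remaining cases $|\chi'|\ge c$, and the left side is $O(1+|d|)=O(T)$ by Theorem 5. This proves (12).

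*Step 3: a second, almost monotone quantity.* Let $\Psi^\circ=\overline{(\Psi-\chi_w)}$. Substitute $b=u/T+(b-W)-d/T$ into (8), and use (12) and $\overline{gu}=\langle\theta,\dot\theta\rangle/L$. Up to a negligible term,
$$\dot\Psi^\circ+\Big(1-\frac2L\Big)\frac{\Psi^\circ}T\le-\|\dot\theta\|^2+\frac{\langle\theta,\dot\theta\rangle}{LT}+K\big(\eta\|g\|_\infty+\|g\|_\infty^2\big).$$
Write $\varphi_\tau=d\varphi/d\tau=T^{1-1/L}(\dot\theta-\theta/(LT))$, and set
$$Z=1+\frac{\|\varphi\|^2}{2L}+T^{1-2/L}\Psi^\circ .$$
Eventually $Z\ge\frac12+\|\varphi\|^2/(2L)$. Differentiating and completing the square gives, up to a negligible term,
$$\frac{dZ}{d\tau}\le-\|\varphi_\tau\|^2+KT^{2-2/L}\big(\eta\|g\|_\infty+\|g\|_\infty^2\big).$$
By (11),
$$T^{2-2/L}\|g\|_\infty\le K\|\varphi\|\,\|\varphi_\tau+\varphi/L\|,\qquad T^{2-2/L}\|g\|_\infty^2\le K\|\varphi\|^2\|\dot\theta\|^2. \tag{13}$$
Young's inequality now yields
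$$\frac{dZ}{d\tau}\le-\tfrac12\|\varphi_\tau\|^2+K(\eta+\|\dot\theta\|^2)Z .$$
The coefficient of $Z$ is integrable. By Grönwall's inequality, $\varphi$ is bounded and $\int\|\varphi_\tau\|^2d\tau<\infty$.

*Step 4: the KKT conditions.* Suppose $\varphi(\tau_k)\to\varphi^*$. Feasibility follows from Theorem 5. By Step 3 we may move each $\tau_k$ by at most one, without changing the limit, so that (1) holds at $\tau_k$ and $\varphi_\tau(\tau_k)\to0$. Homogeneity turns (1) into
$$\varphi_\tau+\frac\varphi L=\frac1n\sum_iT^{2-2/L}g_i\zeta_i,\qquad\zeta_i\in\partial u_i(\varphi).$$
The coefficients are bounded by (13), so we can pass to a subsequential limit.

For a fitted example $G\ge0$, so the limiting coefficient is nonnegative. If also $u_i(\varphi^*)>1$, then $d_i\ge cT$ along the sequence. In that case $g_i$ is negligible and the coefficient tends to zero. ∎

### A.5 Early learning is permanent

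**Theorem 8.** *Assume (I), $C=2$ and $\lambda>2$, and let $\Gamma\ge1$. There is an $\varepsilon>0$, depending only on $n,\lambda,L,\kappa,\Gamma$, with the following property. Suppose that at a time $t_0$, for some $M$ and all $i$,*
$$M\le V_i\le\Gamma M,\qquad\Psi_i\le\varepsilon M,\qquad1+\|\theta\|\le\varepsilon M.$$
*Then the network predicts $j_i(t_0)$ on $x_i$ for all $i$ and all $t\ge t_0$, and no example is undecided.*

The last hypothesis is natural because margins scale as $\|\theta\|^L$. For example, let $\theta_0$ be any network without ties on the training set. Start from $\alpha\theta_0$, with targets equal to the predictions. Then $V_i\asymp\alpha^L$, $\Psi_i=O(1)$ and $\|\theta\|\asymp\alpha$. Theorems 7 and 8 apply for all large $\alpha$, whatever the labels are.

*Proof.* Take $T=t-t_0+M$, and measure $\tau$ from $t_0$. Set $Y=(\overline\Psi+1)/T+N^2$, so that $Y(0)\le3\varepsilon$. As long as all $W_i\ge\rho/2$, the top classes are fixed. The second inequality in (8) and Lemma 11 then give $\overline{|G|}\le K(N\|\dot\theta\|+Y)$. The first inequality in (8) gives
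$$\frac{dY}{d\tau}\le-\|\dot\theta\|^2+\overline{|G|}+2N\|\dot\theta\|-\lambda\overline{Q(a,b)}\le KY-\lambda\overline{Q(a,b)}.$$
Hence $Y(\tau)+\lambda\int_0^\tau\overline{Q(a,b)}\le3\varepsilon e^{K\tau}$. We also have
$$\big|W(\tau)-b-(W(0)-b)e^{-\tau}\big|\le\int_0^\tau|a-b| .$$

Fix $\tau_1$ and let $\varepsilon\to0$. By (5), the last integral tends to zero uniformly for $\tau\le\tau_1$. Since $W(0)\ge1\ge b$, the condition $W_i\ge\rho/2$ persists up to $\tau_1$. On this interval $\Psi_i/T\le nY=o(1)$, so by (7) no prediction changes.

At $\tau_1$, the excess (9) is at most $K\Gamma e^{-\tau_1}+o(1)$. Choose $\tau_1$ large, then $\varepsilon$ small, and apply Lemma 13. ∎

The next result allows early learning to leave some examples unresolved.

**Theorem 9.** *Assume (I), $C=2$ and $\lambda\ge6$. Fix any time $t_0$ and any $M>0$, and let $\varepsilon_0$ be the fraction of examples with $V_i(t_0)<M$. At every $t\ge t_0$, the fraction of examples on which the network does not predict $j_i(t_0)$ is at most*
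$$K_L\,\kappa\left(\varepsilon_0+\frac{\overline{\mathrm{CE}}}{\lambda M}+\frac{1+\bar\xi}M+\frac{\|\theta\|^2}{\lambda M^2}\right),$$
*where the quantities in parentheses are evaluated at $t_0$.*

If a fraction $\Delta$ of the labels is contradicted at time $t_0$, with margins $O(M)$, the second term is $O(\Delta/\lambda+1/M)$.

*Proof.* Take $T=t-t_0+M$. Then $H(t_0)/\lambda$ is at most an absolute constant times the expression in parentheses. We may assume $M\ge240$, since otherwise the bound is trivial. We claim that whenever $W\in[\frac14,\frac12]$,
$$(W-a)_+\le16\,Q(a,W)+\frac{24|\nu|}{\lambda T}. \tag{14}$$
For $a\le0$, this follows from (5) and $(W-a)/(2-a)\ge\frac18$.

For $0<a<W$, we have $r(a)\ge\frac13$, $\xi\le\log2$ and $B=(2-a)D/2\ge3D/4$. Since $V\ge60$, Lemma 2(c) gives $s\le5D/8$, and hence $1-p_j\ge B-s\ge D/8$. Also $p_j\ge\frac12$ by (6). For either label, therefore, $\mathrm{CE}\le V+\log8$. Lemma 2(d) yields
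$$\nu\ge(\lambda/3-1)V-5\lambda\ge\lambda T/48,$$
which proves (14).

If $W_i$ falls from at least $1$ to $\frac14$, the $\tau$-integral of the right side of (14) is at least $\frac14$. By Lemma 11 and (4), the average of that integral over all examples is at most $K_L\kappa H(t_0)/\lambda$. So outside a fraction $\varepsilon_0+K_L\kappa H(t_0)/\lambda$ of the examples, $W_i>\frac14$ forever and $j_i$ never changes.

At any time $t$, at most a fraction $8H(t_0)/\lambda$ of the examples have $\xi_i\ge T/8$. For all remaining examples, (6) gives $z_i>T/8>\log2$, so the network predicts $j_i$. ∎

### A.6 Recovering the true labels from initialization

Let $C=2$, and partition the examples into clusters with centers $\bar x_k$. Each cluster has a true class, and fewer than half of its labels are wrong. The wrong labels may be placed adversarially.

Write $u(\theta;x)$ for the logit difference. Let $\theta^\circ$ satisfy three conditions: $u(\theta^\circ;\cdot)\equiv0$; $u$ is $C^2$ near each $(\theta^\circ,\bar x_k)$; and the gradients $\nabla_\theta u(\theta^\circ;\bar x_k)$ are linearly independent.

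The first two conditions hold for the usual symmetric initialization, which is the difference of two identical ReLU networks, provided no preactivation vanishes at a center. Gradients at a set of inputs are independent whenever those inputs are independent and the backpropagated vectors are nonzero.

**Theorem 10.** *Let $L\ge2$ and $\lambda>2$. There are $S,\Lambda_0,\sigma>0$ such that the following holds. Suppose each $x_i$ is within $\sigma$ of its center, and the gradients $\nabla_\theta u(\theta^\circ;x_i)$ are linearly independent. Run ELR from $\theta=\alpha\theta^\circ$ and $q_i=0$, with learning rate $\Lambda_0\alpha^{2-2L}$ on $[0,S]$ and $1$ afterwards. For all large $\alpha$, the network predicts the true class of every training example at every time $t\ge S$, and $\liminf V_i/t>0$ for all $i$.*

Under (I), Theorem 7 then applies, and the overruled labels are exactly the wrong ones.

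*Proof.* We use the notation of Lemma 14, with the true classes as designated classes. During the warm-up write $\theta=\alpha\theta^\circ+\sqrt{\Lambda_0}\,\alpha^{1-L}\vartheta$. As $\alpha\to\infty$ and $\sigma\to0$, the vector field for $(\vartheta,q)$ converges locally uniformly to that of (1) for the linear model
$$\vartheta\mapsto\sqrt{\Lambda_0}\,\langle\nabla_\theta u(\theta^\circ;\bar x_k),\vartheta\rangle .$$
This model satisfies case (i) of Lemma 14 with $\Lambda=c\Lambda_0$ and $R=\infty$.

Given $S$, choose $\Lambda_0$ so that the lemma applies up to time $S$. By continuous dependence on the vector field, for small $\sigma$ and large $\alpha$ every example satisfies
$$v_i\ge\rho S-K_0,\qquad d_i\ge-K_0,\qquad w_id_i\le K_0\qquad\text{at time }S,$$
where $K_0$ does not depend on $S$. We can therefore choose $S$ large enough for case (ii) of the lemma, with each example forming its own group.

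After time $S$, case (ii) applies with $\Lambda=c\alpha^{2L-2}$ and $R=c\alpha$. For large $\alpha$ its conclusions hold up to $t_1=S+\alpha^{3/2}$, so all predictions are correct on $[S,t_1]$.

At $t_1$, take $T=t$. Lemma 2(c) and the bounds on $d_i$ give $V_i=v_i+O(1)=b_iT+O(1)$ and $\Psi_i=O(1)$. Also $N=O(\alpha^{-1/2})$. The excess (9) thus tends to zero as $\alpha\to\infty$, and Lemma 13 covers all later times. ∎

### A.7 Additional lemmas

**Lemma 11.** *Under (I), $\overline{|\nu|}\le\kappa\|\theta\|\|\dot\theta\|$.*

*Proof.* Let $\epsilon_i\in\{\pm1\}$ be the sign of $\nu_i$, and let $X^+$ be the pseudoinverse of $X$. The matrix $\Pi=X\operatorname{diag}(\epsilon)X^+$ satisfies $\Pi x_i=\epsilon_ix_i$ and $\|\Pi\|_{\rm op}\le\kappa$. The direction $\omega=(U\Pi,0)$ has norm at most $\kappa\|\theta\|$, and $f_i(\theta+\gamma\omega)=(1+\gamma\epsilon_i)f_i(\theta)$ for $|\gamma|<1$.

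Thus $J_i\omega=\epsilon_if_i$ at points of differentiability. Taking limits and convex combinations extends this to all $J_i\in\partial f_i(\theta)$. By (1), $\langle\dot\theta,\omega\rangle=\overline{|\nu|}$. ∎

**Lemma 12.** *Suppose all $W_i\in[0,1]$. Then $N\to0$, and the oscillation of each $W_i$ on $[\tau,\tau+1]$ tends to zero. There is a set of regular times, with complement of finite $d\tau$-measure, at which (1) holds and along which*
$$\mathcal D\to0,\quad\dot\theta\to0,\quad a-W\to0,\quad p-q\to0,\quad\xi=O(1).$$
*On any sequence of regular times with $W\to W^*<1$, we have $A\asymp D$.*

*Proof.* By (4), both $N^2$ and its $\tau$-derivative are integrable, so $N\to0$. The claim on oscillations follows from $dW/d\tau=a-W$, (4) and (5).

Choose $\tau_k\uparrow\infty$ with $\int_{\tau_k}^\infty\mathcal D\le4^{-k}$. From $[\tau_k,\tau_{k+1}]$ discard the times at which $\mathcal D>2^{-k}$ or (1) fails. These have measure at most $2^{-k}$. Along the remaining times each term of $\mathcal D$ tends to zero, which gives the stated limits. Lemma 2(a) then gives $2B/D=e^\xi=2-a=O(1)$ and $A/B-2r(W)\to0$. ∎

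**Lemma 13.** *Let $C=2$ and $\lambda>2$. There is a $\beta=\beta(\lambda)>0$ with the following property. If $\mathcal E(t_1)<\beta/n$, then for all $t\ge t_1$ and all $i$, we have $W_i>\rho/2$ and the network predicts $j_i(t_1)$.*

*Proof.* Take
$$\beta=\min\{\rho/4,\ E_0(\rho/2)-E_0(1),\ E_1(\rho/2)-E_1(\rho)\}.$$
While the top classes are fixed, $\mathcal E$ is nonincreasing by Theorem 3. All terms in (9) are nonnegative, so $W_i>\rho/2$, $\Psi_i<\rho T/4$ and $\rho T/4>c_0>\log2$. By (6), $s_i<\frac14$. By continuity, the top classes therefore never change. By (7), $z_i>\rho T/4>\log2$. ∎

For the last lemma, let $C=2$ and $\lambda>2$. Suppose the data consist of groups of identical inputs with identical targets. Group $k$ contains a fraction $\omega_k$ of the examples. It has a designated class $j$, and a fraction $\Delta_k$ of its labels differ from $j$. Let $u_k$ be the margin of $j$, and set
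$$v_k=\log\frac{1-q_{k,j'}}{1-q_{k,j}},\qquad d_k=u_k-v_k .$$
Define $b_k\in[\rho,1]$ by $\lambda r(b_k)=\Delta_k$.

**Lemma 14.** *Given $K_0$, there is a $K=K(\lambda,\omega,\Delta,K_0)$ with the following property. Suppose that on the ball of radius $R$ about $\theta(0)$ the $u_k$ are $C^1$, and*
$$\Big\|\sum_k\omega_kg_k\nabla u_k\Big\|^2\ge\Lambda\|g\|^2\quad\text{for all }g,$$
*with $\Lambda\ge K$. Suppose that $d_k(0)\ge-K_0$ and $\Delta_kd_k(0)\le K_0$, and that either*

*(i) $\Delta_k<\frac12$ and $v_k(0)=0$ for all $k$, or*

*(ii) $\Delta_k\in\{0,1\}$ and $v_k(0)\ge K$ for all $k$.*

*Then for $t\le\min\{\Lambda,R^2\}/K$, the parameters stay in the ball and*
$$d_k\ge-K,\qquad\Delta_kd_k\le K,\qquad|v_k(t)-v_k(0)-b_kt|\le K .$$
*In case (ii), also $u_k>0$.*

*Proof.* Write $\varsigma(x)=1/(1+e^{-x})$ and $l(x)=\log(1+e^{-x})$. The flow is $\dot\theta=\sum_k\omega_kg_k\nabla u_k$, with
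$$g=\lambda\varsigma(-d)-\Delta-(\lambda-1)\varsigma(-u),\qquad\dot v=\frac{\varsigma(u)}{1-q_{j'}}(1-e^{-d}).$$
Here $\varsigma(v)\le1-q_{j'}\le1$, because $q_j+q_{j'}\le1$. Define
$$P=\sum_k\omega_k\big[\Delta_kd_k+\lambda l(d_k)-(\lambda-1)(l(u_k)-l(v_k))\big].$$
The bracket has $u$-derivative $-g$ and $v$-derivative $g+(\lambda-1)(\varsigma(-u)-\varsigma(-v))$. Since $\dot v$ has the sign of $u-v$,
$$\dot P\le-\|\dot\theta\|^2+\sum_k\omega_kg_k\dot v_k . \tag{15}$$

Fix a small $\eta\in(0,1)$. Consider the maximal interval on which $\theta$ is in the ball, $P\le P(0)+1$, all $v_k\ge v_k(0)-\eta$, and, in case (ii), all $u_k\ge0$. In both cases each bracket is at least $\Delta d+l(d)-\lambda$ on this interval. Since $P(0)$ is bounded in terms of $K_0$, we get $d\ge-K$ and $\Delta d\le K$. Hence $|\dot v|\le K$. In case (ii), taking the lower bound on $v_k(0)$ large makes $u$ as large as we wish.

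Next, there are $d_0,c>0$ such that $g\ge c$ whenever $d\le d_0$. In case (i), this follows from $g\ge\varsigma(-d)-\Delta-\lambda\eta$ and $\Delta<\frac12$. In case (ii), it follows from $g\ge\lambda\varsigma(-d)-1-\lambda e^{-u}$ and $\lambda>2$. For $d\ge d_0$ we have $\dot v\ge c$. Thus in all cases $\dot v\ge c-Kg^2$.

By (15) and the hypothesis on the gradients, $\dot P\le-\frac12\|\dot\theta\|^2+K/\Lambda$. For $t$ in the stated range, with a sufficiently large constant in the statement, it follows that $P\le P(0)+\frac12$ and
$$\int_0^t\|\dot\theta\|^2\le K,\qquad\int_0^t\|g\|^2\le K/\Lambda .$$
Consequently $\|\theta-\theta(0)\|^2\le Kt$ and $v(t)\ge v(0)+ct-K/\Lambda$. All conditions defining the interval hold strictly, so the interval covers the stated range.

Finally, $\dot v=1-e^{-d}+O(e^{-ct})$, and
$$\lambda r(1-e^{-d})=\lambda\varsigma(-d)=\Delta+g+O(e^{-ct}).$$
Since $|r'|$ is bounded below on bounded subsets of $(-\infty,1)$, we obtain $|\dot v-b|\le K(|g|+e^{-ct})$. By Cauchy–Schwarz, the integral of this bound is at most $K$ for $t\le\Lambda$. ∎

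## B Proof of Lemma 2

**(a)** We have $2B=A+D+\|p-q\|^2$, so $\xi\ge0$. Moreover,
$$\dot V=\frac{2\langle q,p-q\rangle}D=\frac{2(D-B)}D=2-e^\xi .$$
Thus $r(a)=1-D/(2B)$. Dividing the first identity by $B$ gives the formula for $A/B$.

**(b)** We have $\mathrm{CE}+\lambda\xi=\ell+\lambda(V+\log2)$. By the chain rule, the motion of $\theta$ contributes $-\|\dot\theta\|^2$ to the derivative of the average. The motion of $q$ changes $B$ at rate $-\langle p,p-q\rangle=A-B$. It therefore changes $\xi$ at rate
$$a+A/B-1=a+2r(a)-1-\|p-q\|^2/B .$$
Finally, $a+2r(a)-1=a\,r(a)$.

**(c)** The bounds on $D$ follow from $q_j^2\le\|q\|^2\le\min\{q_j,\,q_j^2+s^2\}$. The bounds on $B$ follow from $B=\sum_kp_k(1-q_k)$, since $\max\{s,\frac12\}\le1-q_k\le1$ for $k\ne j$. Next,
$$1-\pi_j-r(a)=\frac{D/2-sp_j}B .$$
This is at most $s(1-p_j)/B\le2s$, and at least $-s^2/B\ge-s$.

**(d)** The first identity follows from $J_i\theta=Lf_i$. For the second, let $\operatorname{Ent}$ denote Shannon entropy. The entries of $\nabla_f\ell$ sum to zero, so we may replace $f$ by $\log p$ in the definition of $\nu$. Using $p_k=\pi_kB/(1-q_k)$,
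$$\nu=-\mathrm{CE}+(1-\lambda)\operatorname{Ent}(p)+\lambda\operatorname{Ent}(\pi)-\lambda\log B+\lambda\sum_k\pi_k\log(1-q_k).$$
Here $\log B=\xi-V-\log2$. By (c), $-\log(1-q_j)\in[V,V+\log2]$, while $-\log(1-q_k)\in[0,\log2]$ for $k\ne j$. Also $sV\le s\log(1/s)\le1/e$. The last bound in (c) therefore gives
$$-\sum_k\pi_k\log(1-q_k)=(1-r(a))V+\epsilon,\qquad-\frac2e\le\epsilon\le\log2+\frac2e .$$
Substituting,
$$\nu-\lambda r(a)V+\mathrm{CE}+\lambda\xi=\operatorname{Ent}(p)+\lambda\big(\operatorname{Ent}(\pi)-\operatorname{Ent}(p)\big)+\lambda(\log2-\epsilon).$$
The right side has absolute value at most $(1+\lambda)\log C+2\lambda\le c_0$. ∎
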